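# A short proof of the global convergence of a model function method for choosing regularization parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, elementary proof of the convergence theorem of Xie and Zou (2002 *Inverse Problems* **18** 631–43) for their relaxed model function iteration, which solves the Morozov and damped Morozov equations of linear Tikhonov regularization in Hilbert spaces. Under their assumptions on the data, and for any initial value between the Morozov parameter and 1, the iteration either stops at or below this parameter or decreases strictly to it. The proof rests on one scaling inequality, which bounds the ratio of successive iterates in terms of the current discrepancy. No limits of the model parameters are taken, and no derivatives of the regularized solution are needed.

## 1. Introduction

The quality of a Tikhonov approximation to an ill-posed problem depends on the regularization parameter $\beta$. When the noise level $\delta$ is known, the Morozov principle and its damped version [5, 7] determine $\beta$ from a scalar equation $G(\beta)=\frac12\delta^2$. Each evaluation of $G$ costs one regularized solve, so one wants an iteration that needs few evaluations and tolerates a rough initial value.

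Model function methods replace $G$ at each step by an explicit function fitted to the latest solve. Ito and Kunisch [2] introduced the approach for nonlinear problems, and Kunisch and Zou [6] developed a two-parameter version for linear ones. Xie and Zou [9] modified the model, added a relaxation, and proved global monotone convergence [9, theorem 4.2]. Later work treats other model functions [8], higher-order rational models [3] and nonsmooth penalties [4].

The argument in [9] has two parts. First, monotonicity of $G$ and of its models is obtained from the signs of first and second derivatives, relying on the differentiability theory of [6]. Second, the limit of the iterates is identified by passing to the limit in both model parameters, in the relaxation parameter, and in the values of two consecutive models.

This paper shortens both parts. Up to an additive constant, the relaxed model turns out to be the function $G$ of a one-dimensional Tikhonov problem. A single comparison lemma therefore solves both the exact equation and the model equations. The one-dimensional formula also shows at once that

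$$\Big(\frac{\beta_{k+1}}{\beta_k}\Big)^p\le\frac{\delta^2}{2G(\beta_k)},\tag{1.1}$$

where $p$ depends only on the damping exponent. None of the three parameters appears in (1.1), and the inequality prevents the iterates from stalling above the solution. It replaces the whole limit computation. We obtain the theorem under the assumptions of [9], stated in (2.3) and theorem 4.1, without using any lemma of [6] or [9].

The algorithm and the formulae (3.2) are due to Xie and Zou. The comparison of minimizers in lemma 2.1 is classical; see [3, section 2] for general functionals and [5, 6] for the solvability of the damped equation. The scaling behaviour of the Tikhonov residual factor $\beta/(t+\beta)$ is also standard in regularization theory (cf [1]). Our contribution is the reduction (3.6) and its use through (1.1). We know of no earlier proof along these lines, although we have not examined the proofs in [4, 8].

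## 2. Tikhonov regularization and the Morozov equation

Let $T:X\to Y$ be a bounded linear operator between real Hilbert spaces, and let $z^\delta\in Y$ be the data. For $\beta>0$ the functional

$$J_\beta(f)=\tfrac12\|Tf-z^\delta\|^2+\tfrac{\beta}{2}\|f\|^2\tag{2.1}$$

has a unique minimizer $f(\beta)$, given by

$$(T^*T+\beta)f(\beta)=T^*z^\delta.\tag{2.2}$$

We write $F(\beta)=J_\beta(f(\beta))$ and $\mu=\inf_{f\in X}\|Tf-z^\delta\|$. The standing assumptions of [9] are

$$T^*z^\delta\ne0,\qquad \mu<\delta.\tag{2.3}$$

Fix $\gamma\in[1,\infty]$. The damped Morozov equation is

$$G(\beta):=\tfrac12\|Tf(\beta)-z^\delta\|^2+\tfrac12\beta^\gamma\|f(\beta)\|^2=\tfrac12\delta^2.\tag{2.4}$$

For $\gamma=\infty$ we read $\beta^\gamma$ as $0$, which gives the undamped principle. The following lemma does not involve the noise level.

**Lemma 2.1.** *Suppose that $T^*z^\delta\neq0$.*

(i) *If $0<a<b$ and $a<1$, then $G(a)<G(b)$.*

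(ii) *If $0<b<1$ and $\frac12\mu^2<d<G(b)$, then $G(\beta)=d$ has exactly one positive solution, and it lies in $(0,b)$.*

**Proof.** (i) Put $r(\beta)=\|Tf(\beta)-z^\delta\|^2$ and $n(\beta)=\|f(\beta)\|^2$. We have $f(a)\ne f(b)$, since otherwise (2.2) gives $f(a)=0$ and $T^*z^\delta=0$. Thus $J_a(f(a))<J_a(f(b))$ and $J_b(f(b))<J_b(f(a))$, that is,

$$a\,(n(a)-n(b))<r(b)-r(a)<b\,(n(a)-n(b)).$$

Hence $n(a)>n(b)$. As $a^\gamma\le a$ and $a^\gamma\le b^\gamma$, the left inequality gives $a^\gamma n(a)-b^\gamma n(b)<r(b)-r(a)$, which is the claim.

(ii) Choose $u$ with $\frac12\|Tu-z^\delta\|^2<d$. For small $\beta$ we have $G(\beta)\le F(\beta)\le J_\beta(u)<d$. Since $G$ is continuous by (2.2), there is a solution in $(0,b)$. By (i) there is no other. □

## 3. The model function and its relaxation

Given $\beta_k>0$, write $f_k=f(\beta_k)$. The model function of [9] is

$$m_k(\beta)=\tfrac12\|z^\delta\|^2+\frac{C_k}{T_k+\beta},\qquad m_k(\beta_k)=F(\beta_k),\quad m_k'(\beta_k)=\tfrac12\|f_k\|^2.\tag{3.1}$$

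The last quantity is denoted by $F'(\beta_k)$ in [9]. Testing (2.2) with $f_k$ gives

$$(Tf_k,z^\delta)=\|Tf_k\|^2+\beta_k\|f_k\|^2.$$

So $Tf_k\ne0$, for otherwise $f_k=0$ and $T^*z^\delta=0$. The same identity gives $2F(\beta_k)=\|z^\delta\|^2-\|Tf_k\|^2-\beta_k\|f_k\|^2$. The two conditions in (3.1) therefore have the unique solution

$$T_k=\frac{\|Tf_k\|^2}{\|f_k\|^2}>0,\qquad C_k=-\tfrac12(T_k+\beta_k)^2\|f_k\|^2<0.\tag{3.2}$$

For a fixed $\hat\alpha\in[0,\frac12)$, the model of $G$ and its relaxation are defined in [9] by

$$G_k(\beta)=m_k(\beta)+(\beta^\gamma-\beta)m_k'(\beta),\qquad \hat G_k(\beta)=G_k(\beta)+\alpha_k\big(G_k(\beta)-G_k(\beta_k)\big),\tag{3.3}$$

where $\alpha_k=(G_k(0)-\hat\alpha\delta^2)/(G_k(\beta_k)-G_k(0))$. These definitions and (3.1) give

$$\hat G_k(0)=\hat\alpha\delta^2,\qquad \hat G_k(\beta_k)=G(\beta_k).\tag{3.4}$$

### A closed form of the relaxed model

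Substituting $m_k$ into (3.3) and using a common denominator, we find

$$G_k(\beta)-G_k(0)=-\frac{C_k}{T_k}\,\frac{\beta^2+T_k\beta^\gamma}{(T_k+\beta)^2}.\tag{3.5}$$

This is positive for $\beta>0$, so $\alpha_k$ is well defined. Since $\hat G_k$ is an affine function of $G_k$, it follows from (3.4) and (3.5) that

$$\hat G_k(\beta)=\hat\alpha\delta^2+B_k\,\frac{\beta^2+T_k\beta^\gamma}{(T_k+\beta)^2},\tag{3.6}$$

where the constant $B_k$ is determined by $\hat G_k(\beta_k)=G(\beta_k)$.

## 4. Global convergence of the two-parameter algorithm

We now recall the iteration, called the two-parameter algorithm III in [9].

**Two-parameter algorithm.** Choose $\beta_0>0$ and set $k=0$.

(1) Compute $f(\beta_k)$ and form $\hat G_k$.

(2) Stop if $\hat G_k(\beta_k)\le\frac12\delta^2$, that is, if $G(\beta_k)\le\frac12\delta^2$.

(3) Solve $\hat G_k(\beta_{k+1})=\frac12\delta^2$ for $\beta_{k+1}>0$, increase $k$ by one, and return to (1).

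We place the stopping test before the solve, which changes none of the iterates up to the terminal one. The additional test $|\beta_{k+1}-\beta_k|\le\varepsilon$ in [9] only truncates the sequence. It is disregarded here, as it is in the convergence theorem of [9].

Let $p=\max\{2,\gamma\}$ if $\gamma<\infty$, and let $p=2$ if $\gamma=\infty$.

**Theorem 4.1.** *Assume (2.3), and let $\gamma\in[1,\infty]$ and $\hat\alpha\in[0,\frac12)$. Suppose that $0<\beta_0<1$ and $\hat G_0(\beta_0)>\frac12\delta^2$. Then (2.4) has a unique positive solution $\beta^*$, and $\beta^*<\beta_0$. The iterates are well defined and strictly decreasing, and every step satisfies (1.1). Either the sequence ends at some $\beta_k$ with $G(\beta_k)\le\frac12\delta^2$, or it is infinite and converges to $\beta^*$.*

By (3.4) and lemma 2.1(i), every initial value in $(\beta^*,1)$ satisfies the hypothesis, so this contains [9, theorem 4.2].

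**Proof.** Lemma 2.1(ii), with $b=\beta_0$ and $d=\frac12\delta^2$, gives the assertions about $\beta^*$.

Suppose that $0<\beta_k<1$ and $G(\beta_k)>\frac12\delta^2$. Then $B_k>0$. The last term of (3.6) is the function $G$ of the scalar problem with operator $\sqrt{T_k}$ and datum $\sqrt{2B_k}$, whose minimizer is $\sqrt{2B_kT_k}/(T_k+\beta)$ and whose $\mu$ is zero. Apply lemma 2.1(ii) to that problem with $b=\beta_k$ and $d=(\frac12-\hat\alpha)\delta^2$. It shows that $\beta_{k+1}$ exists, is unique, and lies in $(0,\beta_k)$.

Put $s=\beta_{k+1}/\beta_k\in(0,1)$. When $\beta_k$ is replaced by $s\beta_k$ in (3.6), each term of the numerator is multiplied by at least $s^p$, and the denominator decreases. Since also $\hat\alpha\ge0$,

$$\tfrac12\delta^2=\hat G_k(s\beta_k)\ge s^p\,\hat G_k(\beta_k)=s^p\,G(\beta_k).$$

This is (1.1).

If the algorithm never stops, then $\beta_k>\beta^*$ for all $k$ by lemma 2.1(i), so $\beta_k$ decreases to some $b\ge\beta^*>0$. Were $b>\beta^*$, we would have $G(\beta_k)\ge G(b)>\frac12\delta^2$ for all $k$. Then (1.1) would force $\beta_k\to0$ geometrically, a contradiction. Hence $b=\beta^*$. □

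**Remark 4.2.** The proof uses only the form (3.6) with $T_k>0$ and the value $\hat G_k(\beta_k)=G(\beta_k)$. The theorem therefore remains true if $\hat\alpha\in[0,\frac12)$ changes from step to step, or if the $T_k$ in (3.6) are arbitrary positive numbers.

**Remark 4.3.** Inequality (1.1) also gives explicit bounds. Under the hypotheses of the theorem, suppose that $k\ge1$ and $G(\beta_k)>\frac12\delta^2$. Multiplying (1.1) over the first $k$ steps, and using $G(\beta_j)\ge G(\beta_k)$ for $j<k$ and $\beta_k>\beta^*$, we obtain

$$1<\frac{2G(\beta_k)}{\delta^2}\le\Big(\frac{\beta_0}{\beta^*}\Big)^{p/k}.$$

Moreover, by (1.1), the relative test $(\beta_k-\beta_{k+1})/\beta_{k+1}\le\varepsilon$ used in the experiments of [9] guarantees that $2G(\beta_k)\le(1+\varepsilon)^p\delta^2$.

## 5. An example

Both alternatives of theorem 4.1 occur. Take $X=\mathbb R$, $Y=\mathbb R^2$, $Tf=(f,0)$ and $z^\delta=(1,\mu)$, with $\mu>0$ and $\mu^2<\delta^2<\mu^2+\frac14$. Then $T_k=1$ and

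$$G(\beta)=\tfrac12\big(\mu^2+\phi(\beta)\big),\qquad \phi(\beta)=\frac{\beta^2+\beta^\gamma}{(1+\beta)^2},$$

so every $\beta_0<1$ close enough to $1$ is admissible. The functions $G$ and $\hat G_k$ are both affine in $\phi$ and agree at $\beta_k$. Hence

$$G(\beta_{k+1})-\tfrac12\delta^2=\Big(1-\frac{\phi(\beta_{k+1})}{\phi(\beta_k)}\Big)\big(\tfrac12\mu^2-\hat\alpha\delta^2\big).$$

The first factor is positive. The algorithm therefore stops at $\beta_1$ if $2\hat\alpha\delta^2\ge\mu^2$, and otherwise it produces an infinite sequence decreasing to $\beta^*$.

## References

[1] Engl H W, Hanke M and Neubauer A 1996 *Regularization of Inverse Problems* (Dordrecht: Kluwer)

[2] Ito K and Kunisch K 1992 On the choice of the regularization parameter in nonlinear inverse problems *SIAM J. Optim.* **2** 376–404

[3] Ito K and Takeuchi T 2009 The minimum value function for the Tikhonov regularization and its applications *Preprint* arXiv:0910.4351

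[4] Jin B, Zhao Y and Zou J 2012 Iterative parameter choice by discrepancy principle *IMA J. Numer. Anal.* **32** 1714–32

[5] Kunisch K 1993 On a class of damped Morozov principles *Computing* **50** 185–98

[6] Kunisch K and Zou J 1998 Iterative choices of regularization parameters in linear inverse problems *Inverse Problems* **14** 1247–64

[7] Morozov V A 1984 *Methods for Solving Incorrectly Posed Problems* (New York: Springer)

[8] Wang Z and Liu J 2009 New model function methods for determining regularization parameters in linear inverse problems *Appl. Numer. Math.* **59** 2489–506

[9] Xie J and Zou J 2002 An improved model function method for choosing regularization parameters in linear inverse problems *Inverse Problems* **18** 631–43
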